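# Beyond the $1/\sqrt{T}$ Legend: The Exact Last-Iterate Exponent of Nonconvex SGD on Łojasiewicz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practitioners return the last iterate of stochastic gradient descent (SGD), but the classical nonconvex rate, $O(1/\sqrt t)$ for the squared gradient norm, concerns the best iterate or a random one. This paper shows that *the last iterate converges faster than the classical rate on every real-analytic empirical risk*. With stepsizes proportional to $t^{-3/5}$, almost every bounded run satisfies $\|\nabla F(x_t)\|^2=o(t^{-8/15})$. No convexity, averaging, or nondegeneracy of the noise or of the critical points is needed. The result holds for all Łojasiewicz functions with a locally Lipschitz Hessian, where the best previous exponent was $1/3$. On this class *the exponent $8/15$ is optimal*: no bounded deterministic stepsize sequence improves it, even with two samples in two dimensions. We also determine the exact exponents of the loss and of the gradient for every Łojasiewicz exponent in $(2/3,1)$, and give dimension-free finite-time bounds for gradient-dominated functions.

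## 1 Introduction

Our object is the *empirical risk minimization* problem
$$\min_{x\in\mathbb R^d}\Big[F(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$
with smooth nonconvex losses $f_i$. SGD generates
$$x_{t+1}=x_t-\gamma_tg_t,\tag{2}$$
where $\gamma_t>0$ and $g_t$ is an unbiased estimate of $\nabla F(x_t)$, such as the gradient of a uniformly sampled $f_i$.

The standard theory gives $\min_{t\le T}\mathbb E\|\nabla F(x_t)\|^2=O(1/\sqrt T)$ and does not say which iterate is good. Dutta et al. (2023) showed that good iterates occur in the tail of the run and studied their density there. They asked which nonconvex functions admit a guarantee for the last iterate itself, and observed that an answer requires a better descent inequality.

Some structure is needed, because a run can cross a very long plateau and reach a steep drop just as it is stopped. A standard structural condition that covers smooth neural networks is the Łojasiewicz inequality, which every analytic function satisfies. Its exponent is usually unknown, and the resulting last-iterate rate degrades to $t^{-1/3}$. So we ask: *Can the last iterate of unmodified SGD attain the classical rate on all such losses, and what is its true rate?*

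Our contributions are the following.

- **Two inequalities for long windows** (Theorem 1). One is a descent inequality whose noise term does not accumulate along the window. The other bounds the gradient at a *single* iterate by the average speed of SGD before and after it.
- **A last-iterate rate faster than $1/\sqrt t$** (Theorems 2 and 3, Corollary 1). One schedule gives $\|\nabla F(x_t)\|^2=o(t^{-8/15})$ on every analytic loss. Thus *every* iterate after time $O(\epsilon^{-15/8})$ has squared gradient norm at most $\epsilon$, with a constant depending on the run.
- **Matching lower bounds** (Theorem 4). Our exponents are exact on the Łojasiewicz class. The lower bound covers nonmonotone schedules, including cyclic ones and warm restarts.

## 2 Brief literature review

**Nonconvex convergence of SGD.** The $O(1/\sqrt T)$ rate is due to Ghadimi and Lan (2013). Khaled and Richtárik (2023) extended it to expected smoothness, and Arjevani et al. (2023) proved it minimax optimal for functions with Lipschitz gradients. Bertsekas and Tsitsiklis (2000) proved $\nabla F(x_t)\to0$ almost surely, without a rate.

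**Łojasiewicz landscapes.** Tadić (2015), Dereich and Kassing (2021), and Qiu et al. (2024) studied the last iterate under a local Łojasiewicz inequality. We follow Tadić and Qiu et al. in working with windows of the accumulated stepsize. For Łojasiewicz exponent $\theta$, the best published last-iterate exponent we know is $1/(4\theta-1)$, up to an arbitrarily small loss. See Fatkhullin et al. (2022) for bounds in expectation, and Weissmann et al. (2024) and Qiu et al. (2024) for almost sure bounds. Those analyses need only a Lipschitz gradient and second moments of the noise. We use a locally Lipschitz Hessian and locally bounded noise, both automatic in (1) when the $f_i$ are $C^3$. For nonsmooth definable objectives, see Lai and Song (2025) and Chzhen and Schechtman (2026).

**Lipschitz Hessians.** Fang et al. (2019) showed that a suitably selected *average* of SGD iterates reaches gradient norm $\epsilon$ in $\tilde O(\epsilon^{-7/2})$ steps. Drori and Shamir (2020) gave lower bounds for SGD. Our inequalities (4) and (5) are in the spirit of Fang et al., and Lemma 1 is a form of the "improve or localize" principle of Jin et al. (2018). Inequality (6) is what reaches the last iterate. It borrows the Lyapunov–Perron idea of controlling stable directions from the past and unstable directions from the future.

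## 3 Assumptions

Throughout, $x_0$ is deterministic, $(\mathcal F_t)$ is a filtration, $g_t$ is $\mathcal F_{t+1}$-measurable, and $\mathbb E[g_t\mid\mathcal F_t]=\nabla F(x_t)$.

**Assumption 1 (Smoothness).** $F$ is $C^2$ and its Hessian is locally Lipschitz.

**Assumption 2 (Locally bounded noise).** $\|g_t\|\le\Gamma(x_t)$ for a function $\Gamma$ that is bounded on bounded sets.

**Assumption 3 (Łojasiewicz inequality).** There is $\theta\in[2/3,1]$ such that each critical point $x^*$ has a neighborhood on which $\|\nabla F(x)\|\ge c\,|F(x)-F(x^*)|^\theta$ for some $c>0$.

*Remark 1.* The inequality gets weaker as $\theta$ increases, so functions with smaller exponents are included. An analytic function satisfies it, on each bounded set, with some $\theta<1$ (Łojasiewicz, 1963). Hence the assumptions hold for minibatch training of networks with tanh, sigmoid, softplus or GELU activations under the squared or cross-entropy loss.

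Finite-time statements use a uniform version of Assumptions 1 and 2.

**Assumption 4 (Uniform bounds).** $\|\nabla^2F\|\le L$, the Hessian is $\rho$-Lipschitz, and $\|g_t\|\le G$ almost surely.

## 4 Analysis

The upper bounds use the stepsizes
$$\gamma_t=\gamma_0(t+1)^{-a},\qquad \gamma_0>0,\quad 0<a<1.\tag{3}$$
For a window $[s,t]$, define its length, radius and average by
$$\tau(s,t)=\sum_{u=s}^{t-1}\gamma_u,\qquad R(s,t)=\max_{s\le u\le t}\|x_u-x_s\|,\qquad \bar x=\frac1{\tau(s,t)}\sum_{u=s}^{t-1}\gamma_ux_u .$$
For a symmetric matrix $H$, write $|H|=(H^2)^{1/2}$.

**Myth I: Averages over a window say nothing about one iterate.** Consider gradient flow on a quadratic. In directions of positive curvature the speed decreases, so it is at most its past average. In directions of negative curvature it increases, so it is at most its future average. This observation survives noise and Taylor error. The same calculation replaces the usual noise cost $\sum_u\gamma_u^2$ in the descent inequality by a single stepsize, up to logarithms.

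**Theorem 1.** *Suppose Assumption 4 and (3) hold. There is $C_1\ge1$ such that, for every large $T$, the following holds on an event $\mathcal E_T$ of probability at least $1-T^{-4}$. Put $\ell=\log T$. For all $T\le s<t\le2T$, with $D=x_t-x_s$, $S=\tau(s,t)$, $R=R(s,t)$ and $H=\nabla^2F(x_s)$,*
$$F(x_t)-F(x_s)+\frac{\|D\|^2}{8S}+\frac{\langle|H|D,D\rangle}8\le C_1\big(\gamma_T\ell^2+R^3+SR^4\big),\tag{4}$$
$$\|\nabla F(\bar x)\|\le \frac RS+C_1\Big(\sqrt{\gamma_T\ell/S}+R^2\Big).\tag{5}$$
*For all $T\le s<t<t'\le2T$ with $\tau(s,t)\ge1$ and $\tau(t,t')\ge1$,*
$$\|\nabla F(x_t)\|\le\frac{\|x_t-x_s\|}{\tau(s,t)}+\frac{\|x_{t'}-x_t\|}{\tau(t,t')}+C_1\Big(\sqrt{\gamma_T\ell}+\ell R(s,t')^2\Big).\tag{6}$$
*The constant $C_1$ and the threshold for $T$ depend only on $L,\rho,G,\gamma_0,a$.*

**Myth II: The last iterate is slower than the classical rate.** We outline how Theorem 1 gives a rate, ignoring logarithms. Take a radius $r\ge\gamma_t^{1/3}$ and a window of length $1/r$. By (4) and (5), either the loss drops by $r^3$, or some nearby point has almost the same loss and a gradient of size $r^2$. Assumption 3 then drives the loss gap down to
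$$h\approx\gamma_t^{2/(3\theta)}+(t\gamma_t)^{-1/(2\theta-1)}.$$
Once only $h$ remains to be lost, SGD moves at most $h^{1/3}$ in a window of length $h^{-1/3}$. So (6) gives $\|\nabla F(x_t)\|^2\lesssim h^{4/3}+\gamma_t$, whereas a Lipschitz gradient alone gives only $h$. Accordingly, define
$$\beta(a,\theta)=\min\Big\{\frac{2a}{3\theta},\frac{1-a}{2\theta-1}\Big\},\qquad b(a,\theta)=\min\Big\{a,\frac43\beta(a,\theta)\Big\}.$$

**Theorem 2.** *Suppose Assumptions 1–3 and (3) hold, and let $\beta=\beta(a,\theta)$. Almost surely on the event $\{\sup_t\|x_t\|<\infty\}$, the loss converges to a critical value $F_\infty$, and*
$$|F(x_t)-F_\infty|=O\big(t^{-\beta}\log^3t\big),\qquad \|\nabla F(x_t)\|^2=O\big(t^{-a}\log t+t^{-4\beta/3}\log^6t\big).\tag{7}$$

The proof uses Assumption 3 only on a closed ball containing the iterates. Since $\beta(3/5,\theta)>2/5$ for every $\theta<1$, Remark 1 gives the following.

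**Corollary 1 (Analytic losses).** *Let the $f_i$ be real-analytic, and run minibatch SGD with $\gamma_t=\gamma_0(t+1)^{-3/5}$. Almost surely on the event that the iterates are bounded,*
$$\|\nabla F(x_t)\|^2=o(t^{-8/15}),\qquad |F(x_t)-F_\infty|=o(t^{-2/5}).$$
*The same holds under Assumptions 1–3 with any $\theta<1$.*

*Remark 2.* These stepsizes are square summable. If $F$ is coercive and the smoothness and expected smoothness assumptions of Dutta et al. hold, then $F(x_t)$ converges almost surely by the theorem of Robbins and Siegmund (1971). Boundedness is then automatic.

The constants in (7) depend on the run, which may linger near a saddle point. Under a global inequality they are deterministic.

**Theorem 3.** *Suppose Assumption 4 and (3) hold, $F_\star=\inf F$ is finite, and for some $\mu>0$ and $\theta\in[2/3,1]$,*
$$\|\nabla F(x)\|\ge\mu\min\{1,F(x)-F_\star\}^\theta\quad\text{for all }x.\tag{8}$$
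*Then, for each large $t$, the bounds (7) hold with $F_\infty=F_\star$, with probability $1-O(t^{-3})$ and also in expectation. All constants depend only on $L,\rho,G,\mu,\theta,\gamma_0,a$ and $F(x_0)-F_\star$, and not on $d$.*

Maximizing over $a$ gives the exponents
$$\beta^*(\theta)=\frac2{7\theta-2},\qquad b^*(\theta)=\min\Big\{\frac4{6\theta+1},\frac8{21\theta-6}\Big\}.$$

| $\theta$ | Previous exponent $1/(4\theta-1)$ | Loss, $\beta^*$ | Squared gradient, $b^*$ |
|---|---|---|---|
| $2/3$ | $3/5$ | $3/4$ | $4/5$ |
| $8/9$ | $9/23$ | $9/19$ | $12/19$ |
| $\to1$ | $1/3$ | $2/5$ | $8/15$ |

*Remark 3.* The exponent $\beta^*$ corresponds to $\tilde O(\epsilon^{1-7\theta/2})$ samples for a loss gap of $\epsilon$. Masiha et al. (2022) obtained this complexity with a stochastic cubic-regularized Newton method. Under Assumption 4, plain SGD already attains it.

**Legend I: A cleverer schedule would do better.** Our counterexample is a gentle slope with two kinds of obstacles. *Gates* are ridges with a narrow opening. They create no critical points, but noise prevents SGD from passing until it takes many small steps. *Cliffs* are short drops of height $h$ and slope $h^{2/3}$. The gates make SGD arrive late at every cliff.

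**Theorem 4.** *Let $\theta\in(2/3,1)$, let $(\gamma_t)$ be any bounded deterministic sequence of positive stepsizes, and let $b>b^*(\theta)$. There is an instance of (1), with $n=2$ and $d\le2$, such that:*

1. *the $f_i$ have bounded Lipschitz Hessians, and $F$ satisfies (8);*
2. *SGD with independent uniform sampling stays in a fixed bounded set;*
3. *almost surely, $\limsup_t t^{b}\|\nabla F(x_t)\|^2=\infty$.*

*For each $\beta>\beta^*(\theta)$, the same holds with item 3 replaced by $\limsup_t t^{\beta}(F(x_t)-F_\star)=\infty$. For the stepsizes (3), both statements hold with the thresholds $b(a,\theta)$ and $\beta(a,\theta)$.*

Letting $\theta\to1$ shows that $8/15$ is the best exponent valid on the whole class. Among the schedules (3), only $a=3/5$ attains it. The customary choice $a=1/2$ has worst-case exponent $4/9$.

> **Open questions.** (i) The gated example is not analytic. For analytic losses, the best universal exponent lies between $8/15$ and $2/3$; see Remark 4. What is its value? (ii) Theorem 4 concerns one infinite schedule. Can schedules tuned to a known horizon do better?

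## 5 Conclusion

On analytic losses, the last iterate of a bounded SGD run converges faster than the classical rate for the best iterate. On the larger class of Łojasiewicz functions with locally Lipschitz Hessians, its exact worst-case exponent is $8/15$. This supports the practice of returning the last iterate and identifies the decay $t^{-3/5}$ as optimal for that class.

## A Proofs

Unnumbered positive constants $c,C$ may change from line to line.

### A.1 Window inequalities: proof of Theorem 1

Write $\gamma=\gamma_T$, and take $T$ so large that $\gamma\le\min\{1/2,1/(2L)\}$. On $[T,2T]$ we have $\gamma/2\le\gamma_u\le\gamma$. Sums below run over $s\le u<t$.

**An identity for quadratics.** Let $Q$ be any quadratic with Hessian $H$, where $\|H\|\le L$. Write (2) as
$$x_{u+1}=x_u-\gamma_u\big(\nabla Q(x_u)+\xi_u+e_u\big),\qquad \xi_u=g_u-\nabla F(x_u),\quad e_u=\nabla F(x_u)-\nabla Q(x_u).$$
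For $|\lambda|\le L$, define the positive functions
$$\pi_u(\lambda)=\prod_{v=u+1}^{t-1}(1-\gamma_v\lambda),\quad \Pi=\pi_{s-1},\quad Z=\sum\gamma_u\pi_u,\quad k_u=\frac{\pi_u}Z,\quad A=\frac{1+\Pi}{2Z}.$$
Then $\sum\gamma_uk_u=1$, and telescoping gives $\lambda Z=1-\Pi$. Unrolling the recursion yields
$$D=-\sum\gamma_u\pi_u(H)\big(\nabla Q(x_s)+\xi_u+e_u\big).$$
Put $N=\sum\gamma_uk_u(H)(\xi_u+e_u)$. Since $\nabla Q(x_t)=\nabla Q(x_s)+HD$, we obtain
$$\nabla Q(x_s)=-\tfrac1Z(H)D-N,\qquad \nabla Q(x_t)=-\tfrac\Pi Z(H)D-N.\tag{9}$$

**Bounds on the weights.** For $\lambda\ge0$ we have $\Pi\le\pi_u\le1$, and for $\lambda\le0$ the reverse. Hence
$$\frac\Pi Z\le\frac1S\le\frac1Z\quad(\lambda\ge0),\qquad \frac1Z\le\frac1S\le\frac\Pi Z\quad(\lambda\le0).\tag{10}$$
Together with $\lambda=(1-\Pi)/Z$, this gives
$$A\ge\max\Big\{\frac1{2S},\frac{|\lambda|}2\Big\},\qquad k_u\le\frac{\max\{1,\Pi\}}Z\le\min\Big\{2A,\ L+\frac1S\Big\}.\tag{11}$$
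Let $K_u=\sup_{|\lambda|\le L}k_u(\lambda)$ and $n_u=\min\{t-u,u+1-s\}$. For fixed $\lambda$, the weight $k_u$ is monotone in $u$. So $\sum\gamma_uk_u=1$ implies $K_u\le2/(\gamma n_u)$. Each value of $n_u$ occurs at most twice, and $K_u\le L+1$ when $S\ge1$. Therefore
$$\sum\gamma_uK_u\le C\ell,\qquad \sum\gamma_u\sqrt{K_u}\le C\sqrt S,\qquad \sum\gamma_u^2K_u^2\le C\gamma\ \ \text{if }S\ge1.\tag{12}$$
Also $\|A(H)^{-1/2}k_u(H)\|^2\le2K_u$, by (11).

**Concentration.** We use the inequality of Pinelis (1994): a sum of Euclidean martingale differences with norms at most deterministic numbers $b_u$ has norm at least $v$ with probability at most $2\exp(-v^2/(2\sum b_u^2))$.

Take $H=\nabla^2F(x_{s_0})$ with $T\le s_0\le s$. This matrix is $\mathcal F_s$-measurable, and $\|\xi_u\|\le2G$. A union bound over the $O(T^3)$ triples $(s_0,s,t)$ gives an event $\mathcal E_T$ of probability at least $1-T^{-4}$ on which
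$$\Big\|A(H)^{-1/2}\sum\gamma_uk_u(H)\xi_u\Big\|^2\le C\gamma\ell^2,\qquad \Big\|\sum\gamma_u\xi_u\Big\|^2\le C\gamma S\ell,$$
and $\|\sum\gamma_uk_u(H)\xi_u\|^2\le C\gamma\ell$ whenever $S\ge1$. With $\bar e=\max_u\|e_u\|$, (12) now gives
$$\|A(H)^{-1/2}N\|^2\le C(\gamma\ell^2+S\bar e^2),\qquad \|N\|\le C\big(\sqrt{\gamma\ell}+\ell\bar e\big)\ \ \text{if }S\ge1.\tag{13}$$

**The three inequalities.** Let $Q$ be the second-order Taylor polynomial of $F$ at $x_s$. Within distance $R$ of $x_s$, we have $|F-Q|\le\rho R^3/6$ and $\|\nabla F-\nabla Q\|\le\rho R^2/2$. The trapezoid rule is exact for $Q$, so (9) gives
$$Q(x_t)-Q(x_s)=-\langle A(H)D,D\rangle-\langle N,D\rangle\le-\tfrac12\langle A(H)D,D\rangle+\tfrac12\|A(H)^{-1/2}N\|^2.$$
Now (11) and (13) prove (4).

Since $\nabla Q$ is affine, $\nabla Q(\bar x)=-D/S-S^{-1}\sum\gamma_u(\xi_u+e_u)$. This proves (5).

For (6), let $P_+$ and $P_-$ project onto the nonnegative and negative eigenspaces of $H$. Apply the second identity in (9) on $[s,t]$. Apply the first on $[t,t']$, with the same $Q$ and corresponding remainder $N'$. By (10),
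$$\|P_+\nabla Q(x_t)\|\le\frac{\|x_t-x_s\|}{\tau(s,t)}+\|N\|,\qquad \|P_-\nabla Q(x_t)\|\le\frac{\|x_{t'}-x_t\|}{\tau(t,t')}+\|N'\|.$$
Adding these and using (13), with $\bar e\le\rho R(s,t')^2/2$, proves (6). ∎

### A.2 Last-iterate rates: proofs of Theorems 2 and 3

We first work under Assumption 4. Set $M=25C_1$ and $c_1=1/(16M)$.

**Lemma 1.** *Let $T$ be large and suppose $\mathcal E_T$ holds. Let $\gamma_T\ell^2\le r^3\le1$ and $T\le s<t\le2T$. Suppose $\tau(s,t)\le c_1/r$ and $F(x_v)\ge F(x_s)-Mr^3$ for all $v\in[s,t]$.*

*(a) We have $R(s,t)\le r$, and $F(x_v)\le F(x_s)+Mr^3$ on $[s,t]$.*

*(b) If also $\tau(s,t)\ge c_1/(2r)$, then $\|\nabla F(\bar x)\|\le C_2r^2$ and $|F(\bar x)-F(x_s)|\le C_2r^3$, for a constant $C_2\ge M$.*

*Proof.* Suppose $v\le t$ is the first index with $\|x_v-x_s\|>r$. Since $G\gamma_T\le r$ for large $T$, we have $R(s,v)\le2r$. In (4) on $[s,v]$, the right side is at most $Mr^3$, while $\|D\|^2/(8S)>2Mr^3$. This contradicts the hypothesis on $F(x_v)$. So $R(s,t)\le r$.

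Applying (4) on each $[s,v]$ now gives the rest of (a), and also
$$\langle|H|(x_v-x_s),x_v-x_s\rangle\le16Mr^3.$$
By convexity, this bound holds with $\bar x$ in place of $x_v$. The gradient bound in (b) follows from (5). The value bound then follows from
$$F(x_s)-F(\bar x)=\langle\nabla F(\bar x),x_s-\bar x\rangle+\tfrac12\langle H(x_s-\bar x),x_s-\bar x\rangle+O(\rho r^3).\qquad∎$$

Now suppose that, for a finite nonempty set $\mathcal C\subset\mathbb R$,
$$\|\nabla F(x)\|\ge\mu\min\{1,\operatorname{dist}(F(x),\mathcal C)\}^\theta\tag{14}$$
on a convex set containing the iterates. Put $h_s=s^{-\beta}\log^3s$, which decreases for large $s$. Since $\theta\ge2/3$, we have $1/3\le\theta/2\le2\theta-1$. The definition of $\beta$ therefore gives
$$\gamma_s\log^2s=o\big(h_s^{3\theta/2}\big),\qquad h_s^{-1/3}\le h_s^{-\theta/2}\le h_s^{1-2\theta}=o(s^{1-a}).\tag{15}$$
Note that $\tau(s,2s)\asymp s^{1-a}$. In Steps 1–4, $T$ is large and $\mathcal E_s$ holds for all $s\ge T$.

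**Step 1: forced descent.** *Let $s\ge T$, $h\in[h_s,1]$ and $\operatorname{dist}(F(x_s),\mathcal C)\ge h$. Then there is $v>s$ with*
$$\tau(s,v)\le Ch^{-\theta/2},\qquad F(x_v)\le F(x_s)-ch^{2\theta}\tau(s,v),\qquad \max_{s\le u\le v}F(x_u)\le F(x_s)+h.\tag{16}$$

Take $r=c_2h^{\theta/2}$, where $c_2\le c_1$ satisfies $C_2c_2^3\le1/2$ and $C_2c_2^2<\mu/2$. By (15), $r^3\ge\gamma_s\log^2s$, and some $t\le2s$ has $\tau(s,t)\in[c_1/(2r),c_1/r]$.

Suppose the loss stays at or above $F(x_s)-Mr^3$ on $[s,t]$. Since $h^{3\theta/2}\le h$, Lemma 1(b) on $\mathcal E_s$ gives $\operatorname{dist}(F(\bar x),\mathcal C)\ge h/2$ and $\|\nabla F(\bar x)\|<\mu h^\theta/2$. This contradicts (14).

So there is a first $v\le t$ with $F(x_v)<F(x_s)-Mr^3$. The first two claims follow from $\tau(s,v)\le c_1/r$. The third follows from Lemma 1(a) on $[s,v-1]$, and is trivial if $v=s+1$.

**Step 2: barriers.** *Let $s\ge T$, $h\in[h_s,1]$ and $\operatorname{dist}(\Lambda,\mathcal C)\ge2h$. If $F(x_s)\le\Lambda$, then $F(x_u)\le\Lambda+h$ for all $u\ge s$.*

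Consider any $u\ge s$ with $F(x_u)\le\Lambda$. One step changes the loss by at most $2G^2\gamma_u\le h$. So if $F(x_u)\le\Lambda-h$, then $F(x_{u+1})\le\Lambda$. Otherwise Step 1 applies at $u$. It gives a later index with loss at most $\Lambda$, and the loss is at most $\Lambda+h$ in between. Induction proves the claim.

**Step 3: the loss gap.** *Let $F_\infty\in\mathcal C$ be a nearest point of $\mathcal C$ to $F(x_u)$ for all $u\ge T$, and put $\Delta_u=F(x_u)-F_\infty$. If $\Delta_T\le c_3T^{1-a}$ for a sufficiently small constant $c_3$, then $\Delta_u\le3h_T$ for all $u\ge2T$.*

Starting from $T$, apply Step 1 repeatedly with $h=\min\{1,\Delta_s\}$, stopping when $\Delta_s\le2h_T$. Put
$$\Phi(\Delta)=\int_{h_T}^{\Delta}\min\{1,p\}^{-2\theta}\,dp.$$
The integrand is nonincreasing. Hence each application that ends above $2h_T$ decreases $\Phi$ by at least $c\,\tau(s,v)$. The final application has length at most $Ch_T^{-\theta/2}$. So the total length is at most
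$$C\big(c_3T^{1-a}+h_T^{1-2\theta}+h_T^{-\theta/2}\big)\le\tau(T,2T),$$
by (15). Thus $\Delta_s\le2h_T$ for some $s\le2T$. Apply Step 2 with $\Lambda=F_\infty+2h_T$ and $h=h_T$.

**Step 4: the gradient.** *Let $T'=\lceil2t/3\rceil\ge T$, and suppose $|F(x_u)-F_\infty|\le Ch_t$ on $[T',2T']$. Then the gradient bound in (7) holds at $t$.*

Take $r=(C'h_t)^{1/3}$, with $C'\ge1$ so large that the loss varies by at most $Mr^3$ on $[T',2T']$. By (15), this radius is admissible in Lemma 1. Also by (15), the interval contains indices $s<t<t'$ with
$$\tau(s,t),\ \tau(t,t')\in\big[c_1/(4r),\,c_1/(2r)\big].$$
These lengths exceed $1$ for large $t$. Lemma 1(a) gives $R(s,t')\le r$, so (6) on $\mathcal E_{T'}$ yields
$$\|\nabla F(x_t)\|^2\le C\big(\gamma_t\log t+r^4\log^2t\big)\le C\big(t^{-a}\log t+t^{-4\beta/3}\log^6t\big).$$

**Proof of Theorem 2.** It suffices to treat the event that the iterates stay in a fixed closed ball $\mathcal B$. Multiply $F$ by a smooth compactly supported cutoff equal to $1$ near $\mathcal B$, and switch off the noise at the first exit from $\mathcal B$. The modified process satisfies Assumption 4 and agrees with the original on this event.

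Cover the critical points in $\mathcal B$ by finitely many of the neighborhoods in Assumption 3. On the rest of $\mathcal B$, the gradient is bounded away from zero. Hence (14) holds on $\mathcal B$ for a finite set $\mathcal C$ of critical values. If $\mathcal B$ has no critical point, take $\mathcal C$ to be one value outside $F(\mathcal B)$; the argument below then shows that the event is null. By Borel–Cantelli, $\mathcal E_s$ holds for all large $s$ almost surely.

Suppose $\liminf F(x_t)<\limsup F(x_t)$. Choose $\Lambda\notin\mathcal C$ strictly between them. Step 2 with a small $h$ gives a contradiction. So $F(x_t)$ converges to some $F_\infty$. If $F_\infty\notin\mathcal C$, repeating Step 1 with a fixed $h$ would send the loss to $-\infty$. Thus $F_\infty\in\mathcal C$.

For large $s$ we have $F(x_s)>F_\infty-2h_s$, since otherwise Step 2 gives $F_\infty\le F_\infty-h_s$. Step 3 applies for every large $T$ and gives the matching upper bound. So $|F(x_t)-F_\infty|=O(h_t)$, and Step 4 finishes the proof. ∎

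**Proof of Theorem 3.** Take $\mathcal C=\{F_\star\}$ and $T=\lfloor t/4\rfloor$. With $V_T=\sum_{u<T}\gamma_u^2$, smoothness gives
$$F(x_T)\le F(x_0)-\sum_{u<T}\gamma_u\langle\nabla F(x_u),\xi_u\rangle+\tfrac12LG^2V_T.$$
By the concentration inequality of A.1, with probability at least $1-T^{-3}$,
$$\Delta_T\le C\big(1+V_T+\sqrt{V_T\log T}\big)=o(T^{1-a}).$$
The event $\bigcap_{s\ge T}\mathcal E_s$ has probability $1-O(T^{-3})$. When both hold, Steps 3 and 4 give (7). We always have $\|\nabla F(x_t)\|\le G$ and $0\le\Delta_t\le Ct$, so the complement contributes only $O(t^{-2})$ to the expectations. ∎

### A.3 Lower bounds: proof of Theorem 4

Both instances have the form $f_{1,2}=\kappa(\Psi\pm y)$, where $y$ is a coordinate. Put $\eta_t=\kappa\gamma_t$, and choose $\kappa>0$ so that $\sup_t\eta_t$ is as small as required below. SGD is then gradient descent on $\Psi$ with stepsizes $\eta_t$, with independent uniform signs $\varepsilon_t$ added to $\partial_y\Psi$. The *length* of a set of indices now means the sum of its $\eta_u$.

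We use one anticoncentration fact. A sum $W=\sum c_u\varepsilon_u$ with deterministic coefficients and variance $\sigma^2$ has $\mathbb EW^4\le3\sigma^4$. The Paley–Zygmund inequality gives $\mathbb P(|W|\ge\sigma/2)\ge3/16$. By symmetry, for every real $\alpha$,
$$\mathbb P(|W-\alpha|\ge\sigma/2)\ge3/32.\tag{17}$$

**Lemma 2 (The quadratic instance).** *Let $\Psi(y)=y^2/2$, $y_0=0$, $\eta_t\le1/2$ and $0<b<1$. Then $|y_t|\le1$ for all $t$. Moreover, either $\tau(0,t)=O(t^{1-b})$, or $\limsup_t t^by_t^2=\infty$ almost surely.*

*Proof.* The recursion $y_{t+1}=(1-\eta_t)y_t-\eta_t\varepsilon_t$ gives $|y_t|\le1$. We may assume $\sum\eta_t=\infty$. Split the indices into consecutive blocks of length in $[1/2,1]$. Let block $i$ contain $n_i$ steps and end at time $e_i$.

Each sign $\varepsilon_u$ of the block enters $y_{e_i}$ with a coefficient of size at least $e^{-2}\eta_u$. The sum of $\eta_u^2$ over the block is at least $1/(4n_i)$. By (17), $y_{e_i}^2\ge c/n_i$ with probability at least $3/32$, conditionally on the earlier blocks.

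If $\liminf_i n_i/e_i^b=0$, the conditional Borel–Cantelli lemma along a subsequence gives the second alternative. Otherwise $n_i\ge ce_i^b$ for all $i$. The number of blocks completed by time $t$ is then at most $C\sum_{u=1}^t u^{-b}=O(t^{1-b})$. ∎

**The gated instance.** Let $m=1/(1-\theta)>3$ and fix $q\in(m/3,(m-1)/2)$. Put
$$\delta_k=2^{-k},\qquad r_k=\delta_k^{m/3},\qquad w_k=\delta_k^q,\qquad J_k=\lfloor\delta_k/(10w_k)\rfloor.$$
Then
$$r_k^2\ll w_k\ll r_k\ll\delta_k,\qquad \delta_k^{m-1}\ll w_k^2,\tag{18}$$
where each ratio decays exponentially in $k$. Choose the following functions.

- $B:\mathbb R\to[0,1]$ is smooth and supported in $[-1,1]$, with $B=1$ on $[-1/4,1/4]$ and $B'\le-1$ on $[1/2,3/4]$. Let $\widehat B(u)=\int_{-\infty}^uB$.
- $\chi$ is smooth, even and nondecreasing on $[0,\infty)$, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$.
- $P_p(u)=|u|^p$ on $[-1,1]$, continued outside by its second-order Taylor polynomials at $\pm1$.

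For a large $k_0$, define
$$\Psi(z,y)=P_m(z)+P_3(y)+\sum_{k\ge k_0}\bigg[r_k^3\,\widehat B\Big(\frac{z-\frac34\delta_k}{r_k}\Big)+w_k^3\,\chi\Big(\frac y{w_k}\Big)\sum_{j=1}^{J_k}B\Big(\frac{z-\delta_k-3jw_k}{w_k}\Big)\bigg].$$
The first term in brackets is a cliff, and the others are gates.

*Regularity.* The gradients of the cliffs and gates are supported in pairwise disjoint vertical strips within $0<z<1/2$. Their third derivatives are uniformly bounded, and their Hessians are $O(r_k)$. So $\Psi$ has a bounded Lipschitz Hessian. On $|z|\le1$, $|y|\le2$,
$$\Psi\asymp|z|^m+|y|^3,\qquad |\partial_z\Psi|\le C_0|z|^{2m/3},\qquad |\partial_y\Psi|\le C_0y^2.\tag{19}$$
The last bound uses that a gate vanishes for $|y|\le w_k$.

*The Łojasiewicz inequality.* The $y$-derivative of every gate has the sign of $y$, so $|\partial_y\Psi|\ge P_3'(|y|)$. At a point in a level-$k$ gate strip with $|y|>w_k$, this gives $|\partial_y\Psi|\ge3w_k^2\ge|z|^{m-1}$. At every other point, $|\partial_z\Psi|\ge P_m'(|z|)$. Thus on the rectangle above,
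$$\|\nabla\Psi\|\ge c(|z|^{m-1}+y^2)\ge c\Psi^\theta,$$
because $m\theta=m-1$ and $3\theta\ge2$. Outside the rectangle, $\|\nabla\Psi\|\ge3$. This proves (8), with minimum value $0$.

*Boundedness.* Start at $(z_0,y_0)=(1,0)$. For small $\kappa$, each step from $(0,1]\times[-2,2]$ changes $z$ by at most $z/2$ and $y$ by at most $1$. It decreases $z$ when $z>1/2$ and decreases $|y|$ when $|y|>1$. Hence this set is invariant.

**Lemma 3.** *Almost surely on the event $\{z_t\to0\}$, the times $t_k=\min\{t:z_t\le\frac34\delta_k\}$ satisfy, for all large $k$,*
$$\Psi(x_{t_k})\ge c\delta_k^m,\qquad \|\nabla\Psi(x_{t_k})\|^2\ge\delta_k^{4m/3},\tag{20}$$
$$\tau(0,t_k)\ge c\delta_k^{2-m},\qquad t_k\ge c\delta_k^{1-5q}.\tag{21}$$
*For the stepsizes (3), also $t_k\ge c\delta_k^{-3q/a}$.*

*Proof.* Write $w=w_k$.

**Crossings.** A step from $z>4\delta_k$ lands above $2\delta_k$. By (18) and (19), a step from $z\le4\delta_k$ changes $z$ by $O(r_k^2)=o(w)$. So $z_{t_k}$ lies in the part of the cliff where $B=1$, which gives (20).

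For $j\le J_k$, consider the flank $I_j=\delta_k+3jw+[w/2,3w/4]$. Take the first time $z$ is below $I_j$, and the last earlier time it is above $I_j$. The indices strictly between them form a *crossing*. During a crossing $z_u\in I_j$, and its steps decrease $z$ by at least $w/5$ in total. The $J_k$ crossings are disjoint and precede $t_k$. On each one,
$$z_u-z_{u+1}\le\eta_u\big(C\delta_k^{m-1}-w^2\,\mathbf 1\{|y_u|\ge2w\}\big).\tag{22}$$
So each crossing has length at least $cw\delta_k^{1-m}$. Summing over $j$ gives the first bound in (21). In particular, we may assume $\sum\eta_t=\infty$.

**Hot and cold blocks.** Fix $c_0>0$ with $4\cdot206^2C_0c_0\le1$. Split the indices deterministically into consecutive blocks of length in $[c_0/w,2c_0/w]$. Call a block *hot* if $\sum\eta_u^2\ge100w^2$ over it, and *cold* otherwise. By Cauchy–Schwarz, a cold block contains at least $cw^{-4}$ steps. Its smallest stepsize is at most $100w^3/c_0$.

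We claim that if a hot block starts at time $s_0$ and $t$ lies in the next block, then
$$\mathbb P(|y_t|\ge2w\mid\mathcal F_{s_0})\ge1/20.\tag{23}$$
Let $s\ge s_0$ be the largest index with $\sum_{u=s}^{t-1}\eta_u^2\ge100w^2$. Apply Kolmogorov's maximal inequality to the later signs in reverse order. With conditional probability at least $99/100$,
$$\Big|\sum_{u=v}^{t-1}\eta_u\varepsilon_u\Big|\le100w\quad\text{for all }s<v\le t.$$
Suppose this holds and $|y_t|<2w$. We show by backward induction that $|y_v|\le206w$ for $s<v\le t$. If this is true at all later indices, their total drift is at most $(4c_0/w)\,C_0(206w)^2\le w$. The drift at $v$ itself is at most $|y_v|/2$ for small $\kappa$. Thus $|y_v|/2\le2w+100w+w$, as required.

The total drift after time $s$ is therefore at most $w$. With the $\mathcal F_s$-measurable number $\alpha=y_s-\eta_s\partial_y\Psi(x_s)$, we get
$$\Big|\alpha-\sum_{u=s}^{t-1}\eta_u\varepsilon_u\Big|\le3w.$$
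By (17), this event has conditional probability at most $29/32$. Since $29/32+1/100<19/20$, (23) follows.

**Every crossing needs a cold block.** Call a block *repelling* if its indices with $|y_u|\ge2w$ make up at least $1/40$ of its length. By (23), the block after a hot block is repelling with conditional probability at least $1/40$.

Grouping blocks in pairs, a given run of $2k^3$ consecutive hot blocks has no repelling block with probability at most $(39/40)^{k^3}$. Since $\sum_k2^{k^2}(39/40)^{k^3}<\infty$, almost surely the following holds for all large $k$: every such run that starts among the first $2^{k^2}$ blocks contains a repelling block.

If $t_k>2^{k^2}$, the remaining claims are immediate. Otherwise, suppose some crossing contains no complete cold block. Group its complete blocks into runs of $2k^3$. By (22) and (18), each full run decreases $z$ by at most
$$Ck^3\delta_k^{m-1}/w-c_0w/40<0.$$
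The remaining indices meet at most $2k^3+2$ blocks, and decrease $z$ by at most $Ck^3\delta_k^{m-1}/w=o(w)$. This contradicts the total decrease of at least $w/5$.

So each crossing contains a cold block, and
$$t_k\ge cJ_kw^{-4}\ge c\delta_k^{1-5q}.$$
For the decreasing stepsizes (3), a cold block before $t_k$ also gives $\gamma_{t_k}\le Cw^3$. This is the last claim. ∎

**Proof of Theorem 4.** We may assume $b<1$. In the gated instance, if $z_t\not\to0$, then neither the loss nor the gradient tends to zero, by (19) and (8). So consider the event $z_t\to0$.

Suppose $t_k\ge c\delta_k^{-p}$ for all large $k$. Then (20) proves the loss statement for every $\beta>m/p$, and the gradient statement for every $b>4m/(3p)$. Lemma 3 supplies three values of $p$. The last column is the limit as $q\uparrow(m-1)/2$.

| Schedule | $p$ | Limit of $m/p$ |
|---|---|---|
| any | $5q-1$ | $2/(7\theta-2)$ |
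| $\tau(0,t)=O(t^{1-\alpha})$, $\alpha<1$ | $(m-2)/(1-\alpha)$ | $(1-\alpha)/(2\theta-1)$ |
| (3) | $3q/a$ | $2a/(3\theta)$ |

For an arbitrary schedule, the first row handles $\beta>\beta^*(\theta)$ and $b>8/(21\theta-6)$. Now let $b>4/(6\theta+1)$. By Lemma 2, either the quadratic instance proves the claim, or the second row applies with $\alpha=b$. In the latter case the gated instance proves it, because
$$b>\frac4{6\theta+1}\iff b>\frac{4(1-b)}{3(2\theta-1)}.$$
The quadratic instance also satisfies (8), since $\theta\ge1/2$.

For the stepsizes (3), the second row with $\alpha=a$ and the third row handle $\beta>\beta(a,\theta)$ and $b>\frac43\beta(a,\theta)$. Finally, if $b>a$, then $\tau(0,t)\asymp t^{1-a}$ is not $O(t^{1-b})$, so Lemma 2 proves the claim. ∎

*Remark 4.* No bounded deterministic schedule achieves an exponent $b\in(2/3,1)$ on all analytic losses. By Lemma 2, such a schedule would have $\tau(0,t)=O(t^{1-b})$. Run it without noise on $\kappa z^m$ from $z_0=1$, with $m\ge4$ even and $\kappa$ small. Then $z_{t+1}^{2-m}\le z_t^{2-m}+C\gamma_t$, so the squared gradient is at least $ct^{-2(1-b)(m-1)/(m-2)}$. For large $m$, this is not $O(t^{-b})$.
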